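\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\spr}{spr}
\allowdisplaybreaks

\begin{document}

\title{Keep or Release the Channel? Minimax Retry Rules for Age of Information in Dense CSMA Systems with Unknown Noisy Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense Internet of Things (IoT) system is considered in which devices share noisy channels through idealized carrier sense multiple access (CSMA), with exponential transmission times and perfect feedback. Each link has its own success probability in $[\varepsilon,1]$, unknown to the device. The question is whether a device should keep or release the channel after a failure, and how much memory this decision requires. All devices run one fixed policy. As the number of devices per channel grows, its age of information (AoI) is compared with the least average peak AoI of an informed centralized scheduler. Always keeping and always releasing turn out to be equally bad: both have a worst-case ratio of order $\varepsilon^{-1/2}$. For the peak AoI, the minimax ratio over all feedback-driven policies with $K$ memory states is determined exactly. It is given by Zolotarev's rational approximation of the square root, grows as $\varepsilon^{-1/(4K)}$, and improves by one step of the arithmetic--geometric mean iteration with each added bit. It is attained by a random retry limit. For the average AoI, the same rule is minimax among $K$-state retry rules with exponential backoff, and within a factor of two of minimax among all $K$-state policies. With no memory, the rule keeps the channel with probability $1/(1+\sqrt\varepsilon)$. With an unbounded counter, releasing after the $n$th failure with probability $1/(2n)$ gives ratio one, and no other distribution of the retry limit does.
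\end{abstract}

\begin{IEEEkeywords}
Internet of things, age of information, CSMA, retransmission, finite memory, rational approximation.
\end{IEEEkeywords}

\section{Introduction}
In a dense Internet of Things (IoT) monitoring system, many simple devices report their status over a much smaller number of channels. The freshness of these reports is measured by the \emph{age of information} (AoI). When the channels are noisy, the access protocol must specify what a device does after a failed transmission. Zhou and Saad \cite{zhou} analyzed three choices under carrier sense multiple access (CSMA): become idle, which is policy (I); contend again, policy (W); or keep the channel until the packet is delivered, policy (S). Their links have a common success probability, and policy (S) is the best of the three in their numerical results. In a real deployment, however, devices run the same firmware over links of different and unknown quality. A device that keeps the channel on a poor link then delays all the others.

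Earlier work related to this problem falls into two groups. The first concerns links with unequal success probabilities $p_i$ \cite{kadota,talak,kaul,jiang}. A scheduler that knows the $p_i$ minimizes the peak AoI by allotting airtime in proportion to $p_i^{-1/2}$, and the corresponding randomized schedule is within a factor of two of optimal for the average AoI \cite{kadota,talak}. Kaul and Yates \cite{kaul} study round robin with a deterministic retry limit. They show that unlimited retries are optimal for equal links, and they exhibit three unequal links for which the best limit is seven. Round robin with unlimited retries needs no knowledge of the $p_i$. It can be arbitrarily far from optimal \cite{kadota}, although Jiang \cite{jiang} proves that it is nearly optimal when hybrid ARQ makes retries increasingly reliable.

The second group designs backoff rules for the AoI. It includes the optimization of CSMA backoff rates for known parameters \cite{maatouk}, age-dependent timers \cite{fresh}, mean-field approximations for finite-state CSMA protocols \cite{chen}, and random access without feedback \cite{zhu}. Unknown channel statistics are usually handled by online learning, as in \cite{abd}, with no limit on memory.

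To our knowledge, it has not been asked what the best keep-or-release rule is when the $p_i$ are unequal and unknown, or how its performance depends on the memory of the device. This paper answers both questions in the model of \cite{zhou} with arbitrary $p_i\in[\varepsilon,1]$. The policy is fixed, and the number $\gamma$ of devices per channel tends to infinity. Ratios are taken with respect to the optimal peak AoI of an informed centralized scheduler. The results are the following.
\begin{itemize}
\item For every random retry limit with exponential backoff, we obtain the average and peak AoI of the finite system up to an additive $O(\log\gamma)$, without a mean-field assumption. Policies (I), (W), and (S) have the same leading term, with worst-case ratio $(1+\sqrt\varepsilon)^2/(4\sqrt\varepsilon)$.
\item Exactly one distribution of the retry limit has ratio one. It releases the channel after the $n$th failure with probability $1/(2n)$.
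\item We find the exact minimax peak AoI ratio $R_K$ over all policies that choose their backoffs from the feedback and a $K$-state memory. Such a policy may use any backoff distributions of finite mean, and it may keep its memory forever in order to learn $p_i$. Nevertheless, the optimum is attained by a retry rule that forgets everything at each release. For $\varepsilon=0.01$, the ratio $3.025$ of policies (I), (W), and (S) falls to $1.079$ with no memory and to $1.0004$ with one bit.
\item For the average AoI, $R_K$ is the exact minimax ratio among $K$-state retry rules with exponential backoff. Among all $K$-state policies, we show only that the minimax ratio lies between $R_K/2$ and $R_K$.
\end{itemize}

Several ingredients are known in other settings. Stopping with probability $1/(2n)$ is Mendo's method \cite{mendo}, which refines one of W\"astlund, for simulating a coin of bias $\sqrt p$ with a coin of bias $p$. Mossel and Peres \cite{mossel} showed that finite automata simulate only rational functions of $p$, with degree bounded by the number of states. The extremal rational function is Zolotarev's \cite{akhiezer}, and its interpretation as a quadrature rule in an elliptic variable appears in \cite{hale}. Our contribution is to prove that the AoI problem reduces exactly to this approximation problem, in both the converse and the achievability directions.

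Section~\ref{sec:model} describes the system and the policies. Section~\ref{sec:aoi} treats general retry rules, and Section~\ref{sec:memory} treats finite memory. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{sec:model}
There are $N$ devices and $M$ orthogonal channels, with $\gamma\triangleq N/M\ge2$. Status packets reach each device as a Poisson process of rate $\lambda$, and transmission times are exponential with rate $\mu$. A transmission of device $i$ succeeds with probability $p_i\in[\varepsilon,1]$, where $0<\varepsilon<1$, and is followed at once by an ACK or a NACK. Arrivals, transmission times, and outcomes are independent. We write $\av{x}\triangleq\frac1N\sum_ix_i$.

\subsection{CSMA-Type Channel Access}
A device is idle (\textit{I}), waiting (\textit{W}), or in service (\textit{S}). Let $n_I(t)$ and $n_S(t)$ count the devices in states \textit{I} and \textit{S}, and let
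\[
v(t)\triangleq1-n_S(t)/M
\]
be the fraction of free channels. An arrival moves an idle device to state \textit{W}. There its backoff timer runs at speed $v(t)$, and the device takes a channel when the timer expires. Timers that expire together are served in any order as channels allow, so there are no collisions. An exponential backoff of rate $w$ gives the access rate $wv(t)$ used in \cite{zhou}.

A packet that arrives in state \textit{W} replaces the stored one. A packet that arrives in state \textit{S} replaces the stored one under the scheme with preemption (WP) and is discarded under the scheme without preemption (WOP). The transmission ends at rate $\mu$ in either case, and all our results hold for both schemes. Devices start in state \textit{I}, each with a finite first backoff.

\subsection{Policies of Each Device}
Under a \emph{$K$-state policy}, a device has a memory with values in $\{1,\dots,K\}$, initialized independently from a fixed distribution. After each transmission, it draws a new memory value, a backoff $B\ge0$ of finite mean, and its next state. Their joint distribution depends only on the old memory value and the feedback. After an ACK, the next state is \textit{I} and $B>0$. After a NACK, the device either keeps the channel, with $B=0$, or moves to \textit{W} or \textit{I}, with $B>0$. The backoff is counted down during the next stay in \textit{W}. The policy is common to all devices. It may depend on $\varepsilon$, $\lambda$, and $\mu$, but not on $N$, $M$, or the $p_i$. Binary exponential backoff with $K$ stages is an example.

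Under a \emph{retry rule}, every positive backoff is exponential with rate $w$. On taking a channel, the device draws an independent copy of a limit $L\in\{1,2,\dots,\infty\}$ and transmits until it succeeds or has failed $L$ times. We call this a \emph{turn}. After an unsuccessful turn, the rule sends the device to \textit{W} or to \textit{I}; the choice will not matter. The mean number of transmissions in a turn is
\begin{equation}\label{eq:H}
H(p)\triangleq\sum_{n\ge0}\Pr[L>n](1-p)^n\in[1,1/p],
\end{equation}
and a turn succeeds with probability $pH(p)$. Policies (I) and (W) have $L=1$, and policy (S) has $L=\infty$.

A \emph{$K$-state retry rule} is one with $\Pr[L>n]=\alpha Q^n\mathbf 1$ for a probability vector $\alpha$ and a substochastic $K\times K$ matrix $Q$. It is a $K$-state policy: while the channel is kept the memory moves according to $Q$, and at each release it is redrawn from $\alpha$. Policies (I), (W), and (S) have $K=1$.

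\subsection{AoI Metrics}
The AoI of device $i$ is the time since the arrival of its most recently delivered packet. The \emph{average AoI} $\bar\Delta_i$ is the expected limit superior of its time average. The \emph{peak AoI} $\hat\Delta_i$ is the expected limit superior of the average of its values just before deliveries, taken as infinite if deliveries cease. We write $\bar\Delta$ and $\hat\Delta$ for the means over the devices.

Let $d_i(t)$ and $U_i(t)$ be the number of deliveries and the airtime of device $i$ in $[0,t]$. The first $d_i(t)+1$ peaks sum to at least $t$, and the area under the AoI on $[0,t]$ is at least $t^2/(2(d_i(t)+1))$. Hence
\begin{equation}\label{eq:rate}
\min\{\hat\Delta_i,2\bar\Delta_i\}\ge\E\Big[\limsup_{t\to\infty}\frac{t}{d_i(t)+1}\Big].
\end{equation}
Every causal scheduler, even a centralized one that knows the $p_i$, has $d_i(t)=\mu p_iU_i(t)+o(t)$ almost surely and $\sum_iU_i(t)\le Mt$. The Cauchy--Schwarz inequality then gives the familiar bound \cite{kadota,talak}
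\begin{equation}\label{eq:bench}
\min\{\hat\Delta,2\bar\Delta\}\ge\Delta^*\triangleq\frac\gamma\mu\av{p^{-1/2}}^2 .
\end{equation}
Theorem~\ref{thm:root} will show that $\Delta^*$ is asymptotically the optimal peak AoI. The \emph{worst-case ratios} of a policy are
\[
\hat\rho\triangleq\limsup_{\gamma\to\infty}\ \sup\frac{\hat\Delta}{\Delta^*},\qquad
\bar\rho\triangleq\limsup_{\gamma\to\infty}\ \sup\frac{\bar\Delta}{\Delta^*},
\]
where each supremum is over all $N,M$ with $N/M=\gamma$ and all $(p_i)\in[\varepsilon,1]^N$.

\section{AoI Analysis of Retry Rules}\label{sec:aoi}
\subsection{Characterization of the AoI}
We first determine the AoI of the finite system. Here the devices may use different rules.

\begin{theorem}\label{thm:aoi}
Suppose that each device $i$ uses a retry rule with waiting rate $w$ and a mean of $H_i$ transmissions per turn. Then both $\bar\Delta_i$ and $\hat\Delta_i$ equal
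\begin{equation}\label{eq:aoi}
\frac\gamma\mu\,\frac{\av{H}}{p_iH_i}+O(\log\gamma),
\end{equation}
where the implied constant depends only on $\lambda$, $\mu$, $w$, and $\varepsilon$.
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

In \eqref{eq:aoi}, a device waits about $\gamma\av H/\mu$ for each turn and needs $1/(p_iH_i)$ turns per delivery. The leading term has the same form as the mean inter-update time of round robin in \cite[Lemma~1]{kaul}. When all $p_i$ equal $p$ and the rule is common, it is $\gamma/(\mu p)$ for every rule. The advantage of policy (S) observed in \cite{zhou} is therefore of lower order as $\gamma$ grows. With unequal links, the rule affects the leading term itself.

\subsection{Worst-Case Ratio and the Optimal Rule}
For a positive function $h$ on $[\varepsilon,1)$ and a number $D\ge1$, define
\[
\spr(h)\triangleq\frac{\sup_{\varepsilon\le p<1}\sqrt p\,h(p)}{\inf_{\varepsilon\le p<1}\sqrt p\,h(p)},\qquad
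\phi(D)\triangleq\frac{(1+D)^2}{4D}.
\]
The function $\phi$ is strictly increasing, and $\phi(1)=1$.

\begin{lemma}\label{lem:ratio}
A retry rule used by all devices has $\bar\rho=\hat\rho=\phi(\spr(H))$.
\end{lemma}
\begin{IEEEproof}
For any positive $h$, put $g(p)=\sqrt p\,h(p)$ and $\nu_i=p_i^{-1/2}/\sum_jp_j^{-1/2}$. Then
\begin{equation}\label{eq:product}
\frac1{\Delta^*}\,\frac\gamma\mu\av{h(p)}\av{\frac1{p\,h(p)}}
=\Big(\sum_i\nu_ig(p_i)\Big)\Big(\sum_i\frac{\nu_i}{g(p_i)}\Big).
\end{equation}
Take $h=H$, which is continuous on $[\varepsilon,1]$. Since $\Delta^*\ge\gamma/\mu$, Theorem~\ref{thm:aoi} shows that $\bar\Delta/\Delta^*$ and $\hat\Delta/\Delta^*$ differ from \eqref{eq:product} by $O(\gamma^{-1}\log\gamma)$, uniformly. Scale $g$ so that its range is $[1,D]$. Then $g+D/g\le1+D$. Averaging with weights $\nu_i$ and using $4xy\le(x+y)^2$ bounds \eqref{eq:product} by $\phi(D)$; this is Kantorovich's inequality.

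Conversely, split the devices into two classes with success probabilities $p'$ and $p''$, where $g(p')\ge g(p'')$, in proportions tending to $\sqrt{p'}:\sqrt{p''}$. The $\nu$-weight of each class tends to $1/2$, so \eqref{eq:product} tends to $\phi(g(p')/g(p''))$. It remains to optimize over $p'$ and $p''$.
\end{IEEEproof}

Policies (I) and (W) have $H=1$, and policy (S) has $H=1/p$. All three thus have AoI $(\gamma/\mu)\av{1/p}+O(\log\gamma)$ and worst-case ratio
\[
R_0\triangleq\phi(\varepsilon^{-1/2})=\frac{(1+\sqrt\varepsilon)^2}{4\sqrt\varepsilon}.
\]
A bound of this form appears for round robin in \cite{jiang}. Releasing gives poor links too little airtime, keeping gives them too much, and the two errors cost the same.

Let \emph{policy (R)} be the retry rule that releases the channel with probability $1/(2n)$ after the $n$th failure of a turn.

\begin{theorem}\label{thm:root}
Under policy (R), both $\bar\Delta$ and $\hat\Delta$ equal $\Delta^*+O(\log\gamma)$, uniformly over $(p_i)\in[\varepsilon,1]^N$. Every retry rule with a different distribution of $L$ has $\bar\rho=\hat\rho>1$.
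\end{theorem}
\begin{IEEEproof}
Policy (R) has $\Pr[L>n]=\prod_{j=1}^n(1-\frac1{2j})=\binom{2n}{n}4^{-n}$. The binomial series gives $H(p)=p^{-1/2}$, as in \cite{mendo}, and Theorem~\ref{thm:aoi} gives the first claim. By Lemma~\ref{lem:ratio}, ratio one forces $\sqrt p\,H(p)$ to be constant on $[\varepsilon,1]$. The constant is $H(1)=1$, and this determines all coefficients of the power series \eqref{eq:H}.
\end{IEEEproof}

By Theorem~\ref{thm:aoi} and the Cauchy--Schwarz inequality, even retry limits chosen separately for each device, with the $p_i$ known, have $\bar\Delta\ge\Delta^*-O(\log\gamma)$. Policy (R) matches them without knowing the $p_i$ or $\varepsilon$. It does, however, need an unbounded counter.

\section{Minimax Analysis for Devices with Finite Memory}\label{sec:memory}
The next lemma shows that an arbitrary $K$-state policy obeys a lower bound of the form \eqref{eq:product}, with a rational function of limited degree in place of $H$. We say that a rational function has \emph{type} $(m,n)$ if its numerator and denominator have degrees at most $m$ and $n$.

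\begin{lemma}\label{lem:converse}
For every $K$-state policy there is a rational function $h$ of type $(K-1,K)$, finite and positive on $(0,1)$, with the following property. If all $p_i$ lie in a finite set $\mathcal P\subset(0,1)$, then
\[
\min\{\hat\Delta,2\bar\Delta\}\ge\frac\gamma\mu\av{h(p)}\av{\frac1{p\,h(p)}}-C\log\gamma,
\]
where $C$ depends only on the policy, $\mathcal P$, $\lambda$, and $\mu$.
\end{lemma}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

We must therefore minimize $\spr(h)$ over functions of this type. The minimizer turns out to be a positive mixture of geometric series in $1-p$, so a retry rule can realize it.

Let $\sn$ and $\dn$ be the Jacobi elliptic functions of modulus $\sqrt{1-\varepsilon}$. Their quarter periods and nome are
\[
T\triangleq\int_0^{\pi/2}\!\frac{d\vartheta}{\sqrt{1-(1-\varepsilon)\sin^2\vartheta}},\qquad
T'\triangleq\int_0^{\pi/2}\!\frac{d\vartheta}{\sqrt{1-\varepsilon\sin^2\vartheta}},\qquad
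\omega\triangleq e^{-\pi T'/T}.
\]
For $j=1,\dots,K$, put
\[
u_j\triangleq\frac{(2j-1)T}{2K},\qquad s_j\triangleq\sn^2u_j\in(0,1),\qquad
\alpha_j\triangleq\frac{\dn u_j}{\sum_{l=1}^K\dn u_l}.
\]
Under \emph{policy $(\mathrm Z_K)$}, a device begins each turn in mode $j$ with probability $\alpha_j$. After each failure in that turn, it keeps the channel with probability $s_j$. This is a $K$-state retry rule with $Q=\mathrm{diag}(s_j)$, and its function \eqref{eq:H} is
\[
H_K(p)\triangleq\sum_{j=1}^K\frac{\alpha_j}{1-s_j(1-p)}.
\]
Finally, for $0<x<1$, let
\[
\Lambda(x)\triangleq\prod_{m\ge1}\Big(\frac{1+x^{2m-1}}{1-x^{2m-1}}\Big)^4 .
\]
The product formula for the complementary modulus and Landen's transformation \cite[Chs.~21--22]{ww} read
\begin{equation}\label{eq:landen}
\Lambda(\omega)=\varepsilon^{-1/2},\qquad \Lambda(x^2)^2=\phi(\Lambda(x)).
\end{equation}
The following is Zolotarev's theorem \cite{akhiezer}, in the form that we need.

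\begin{lemma}\label{lem:zolo}
We have $\spr(H_K)=\Lambda(\omega^{2K})$. If $h$ has type $(K-1,K)$, is finite and positive on $[\varepsilon,1)$, and is not a multiple of $H_K$, then $\spr(h)>\Lambda(\omega^{2K})$.
\end{lemma}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For $K\ge1$ and $0<\varepsilon<1$, let
\begin{equation}\label{eq:RK}
R_K\triangleq\Lambda(\omega^{4K})^2=\prod_{m\ge1}\Big(\frac{1+\omega^{4K(2m-1)}}{1-\omega^{4K(2m-1)}}\Big)^8 .
\end{equation}
\begin{enumerate}
\item Policy $(\mathrm Z_K)$ has $\hat\rho=\bar\rho=R_K$.
\item Every $K$-state retry rule with a different distribution of $L$ has $\hat\rho=\bar\rho>R_K$.
\item Every $K$-state policy has $\hat\rho\ge R_K$ and $\bar\rho\ge R_K/2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:landen}, $R_K=\phi(\Lambda(\omega^{2K}))$, so 1) follows from Lemmas~\ref{lem:ratio} and~\ref{lem:zolo}.

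A $K$-state retry rule has $H(p)=\alpha(I-(1-p)Q)^{-1}\mathbf 1$, which has type $(K-1,K)$ by Cramer's rule. If $H$ is a multiple of $H_K$, then $H=H_K$ because both equal one at $p=1$. The two rules then have the same distribution of $L$. This proves 2).

For 3), take $h$ from Lemma~\ref{lem:converse}, and let $1<D<\Lambda(\omega^{2K})$. By Lemma~\ref{lem:zolo}, there are $p',p''\in[\varepsilon,1)$ with $\sqrt{p'}\,h(p')\ge D\sqrt{p''}\,h(p'')$. Apply Lemma~\ref{lem:converse} and \eqref{eq:product} to the two-class systems from the proof of Lemma~\ref{lem:ratio}. This gives $\min\{\hat\rho,2\bar\rho\}\ge\phi(D)$. Now let $D\uparrow\Lambda(\omega^{2K})$.
\end{IEEEproof}

Thus, for the worst-case peak AoI, nothing is gained by adapting the backoff or by carrying the $K$ states from one turn to the next. The next corollary makes the dependence on $K$ and $\varepsilon$ explicit.

\begin{corollary}\label{cor}
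The ratios $R_K$ have the following properties.
\begin{enumerate}
\item Let $(x_0,x_0')=(1,\sqrt\varepsilon)$ and $(x_{n+1},x_{n+1}')=\big(\tfrac12(x_n+x_n'),\sqrt{x_nx_n'}\big)$. With $\beta\ge0$ bits of memory, that is, $K=2^\beta$, we have $R_K=(x_{\beta+2}/x_{\beta+2}')^2$.
\item Policy $(\mathrm Z_1)$ keeps the channel after a failure with probability $1/(1+\sqrt\varepsilon)$. If $\varepsilon\le1/16$, its ratio is smaller than that of every retry rule with a deterministic limit.
\item For fixed $\varepsilon$, $R_K-1\sim16\,\omega^{4K}$ as $K\to\infty$. For fixed $K$, $R_K\sim\frac1{16}(16/\varepsilon)^{1/(4K)}$ as $\varepsilon\to0$.
\item Fix $r>1$. As $\varepsilon\to0$, the least $K$ for which some $K$-state policy has $\hat\rho\le r$ is $\Theta(\log(1/\varepsilon))$. The same holds for $\bar\rho\le r$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

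\section{Numerical Results and Analysis}\label{sec:num}
Table~\ref{tab} lists the worst-case ratios obtained from Corollary~\ref{cor}. They are limits as $\gamma\to\infty$, not simulation results. The constant in Theorem~\ref{thm:aoi} depends on $\varepsilon$, so a wider range of link qualities may require a denser system before the limit is approached.

\begin{table}[h]
\centering
\caption{Worst-case ratio of the average AoI and the peak AoI to $\Delta^*$.}\label{tab}
\begin{tabular}{cccccc}
\hline
$\varepsilon$ & (I), (W), (S) & $(\mathrm Z_1)$, no memory & $(\mathrm Z_2)$, one bit & $(\mathrm Z_4)$, two bits & (R)\\
\hline
$10^{-1}$ & 1.370 & 1.006 & 1.000002 & $1+4\cdot10^{-13}$ & 1\\
$10^{-2}$ & 3.025 & 1.079 & 1.00036 & $1+8\cdot10^{-9}$ & 1\\
$10^{-3}$ & 8.414 & 1.311 & 1.0046 & $1+1\cdot10^{-6}$ & 1\\
$10^{-4}$ & 25.50 & 1.812 & 1.022 & $1+3\cdot10^{-5}$ & 1\\
\hline
\end{tabular}
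\end{table}

In every row, a single biased coin removes most of the loss. For $\varepsilon=0.01$, policy $(\mathrm Z_1)$ keeps the channel with probability $10/11$. Policy $(\mathrm Z_2)$ keeps it with probability $0.531$ in a fraction $0.826$ of its turns, and with probability $0.989$ in the others. Under this rule, $\sqrt p\,H(p)$ stays between $1$ and $1.039$ while $p$ varies by a factor of one hundred.

\section{Conclusion}\label{sec:concl}
We have studied the decision to keep or release the channel in idealized CSMA with unequal and unknown links, in the limit of many devices per channel. Always keeping and always releasing lose the same factor, and randomizing the retry limit removes this loss. With $K$ memory states, the best worst-case ratio is \eqref{eq:RK}. This value is exact for the peak AoI among all $K$-state policies, and for the average AoI among $K$-state retry rules. For the average AoI with general backoff distributions, a gap of a factor of two remains, since more regular timers can make deliveries more evenly spaced. Closing this gap and allowing collisions are open problems.

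\appendices
\section*{Appendix}
Two of the proofs use a bound on the number of idle devices. Let $y(t)\triangleq n_I(t)/M$. Under every policy, $n_I$ increases at rate at most $\mu M$ and decreases at rate $\lambda n_I$. Since $M(e^{1/M}-1)\le2$ and $M(1-e^{-1/M})\ge1/2$,
\begin{equation}\label{eq:drift}
\text{drift of }e^{y}\ \le\ e^y(2\mu-\lambda y/2)\ \le\ c_0-e^y,
\end{equation}
where $c_0\triangleq\max_{y\ge0}e^y(2\mu+1-\lambda y/2)$ depends only on $\lambda$ and $\mu$.

\subsection{Proof of Theorem~\ref{thm:aoi}}
Let $X(t)$ record the state of each device and, for devices in service, the number of failures in the current turn. This is a countable Markov chain with bounded rates. From any state, it reaches the all-idle state within one time unit with probability bounded away from zero. From there, device $i$ can deliver within another time unit. Hence the stopping times below have finite means, and time averages and per-delivery averages converge to stationary and Palm expectations.

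Fix $i$, and put $\Gamma\triangleq\gamma\av H/\mu$ and $f\triangleq p_iH_i$. Then $\gamma/\mu\le\Gamma\le\gamma/(\mu\varepsilon)$ and $\varepsilon\le f\le1$. The letter $C$ denotes constants that depend only on $\lambda,\mu,w,\varepsilon$.

\emph{1) One waiting period:}
Start from any state in which device $i$ waits, and let $\sigma$ be the time at which it takes a channel. This event has intensity $wv(t)$, so for every bounded function $F$,
\begin{equation}\label{eq:comp}
\E\int_0^\sigma wv(t)F(X(t))\,dt=\E\big[F(X(\sigma-))\big].
\end{equation}
Let $\Psi(t)$ be the sum of the mean remaining durations, given $X(t)$, of the turns in progress. Then $0\le\Psi\le M/(\mu\varepsilon)$. If $\mathcal W(t)$ is the set of waiting devices, the drift of $\Psi$ is
\[
-n_S+\frac{wv}\mu\sum_{j\in\mathcal W}H_j .
\]
Integrate the identity $1=v+n_S/M$ over $[0,\sigma]$, and apply Dynkin's formula and \eqref{eq:comp}. This gives
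\[
\E\sigma=\frac1w+\frac1{\mu M}\,\E\sum_{j\in\mathcal W(\sigma-)}H_j+\frac{\Psi(0)-\E\Psi(\sigma)}M .
\]
At most $M+n_I(\sigma)$ devices are missing from $\mathcal W(\sigma-)$, and each has $H_j\le1/\varepsilon$. Therefore
\begin{equation}\label{eq:wait}
\Gamma-\frac{2+\E y(\sigma)}{\mu\varepsilon}\le\E\sigma\le\Gamma+\frac1w+\frac1{\mu\varepsilon}.
\end{equation}

\emph{2) Time to the next delivery:}
Take any initial distribution. Let $\eta\triangleq\E e^{y(0)}$, and let $\theta$ be the probability that device $i$ starts in service. Let $\tau$ be the time of its next delivery, and let $J$ count its waiting periods before $\tau$, including one in progress at time zero. Each new turn succeeds with probability $f$, so
\[
\Pr[J\ge k]\le(1-\varepsilon)^{k-1},\qquad(1-\theta)/f\le\E J\le1/f .
\]
Before $\tau$, the device spends a mean time $1/(\mu p_i)$ in state \textit{S} and at most $\E J/\lambda$ in state \textit{I}. Applying \eqref{eq:wait} at the start of each waiting period gives
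\begin{equation}\label{eq:upper}
\E\tau\le\Gamma/f+C\le C\gamma .
\end{equation}
For a lower bound, let $\sigma_k$ be the end of the $k$th waiting period. By \eqref{eq:drift}, stopped at $\min\{\sigma_k,\tau\}$,
\[
\E\big[e^{y(\sigma_k)};J\ge k\big]\le\eta'\triangleq\eta+c_0\E\tau .
\]
The inequality $y\le a+e^{y-a}$ with $a=k+\log\eta'$ then yields
\[
\sum_{k\ge1}\E\big[y(\sigma_k);J\ge k\big]\le\sum_{k\ge1}\Big((k+\log\eta')(1-\varepsilon)^{k-1}+e^{-k}\Big)\le C\log(\eta+\gamma).
\]
Summing the left inequality of \eqref{eq:wait} over the waiting periods, we obtain
\begin{equation}\label{eq:lower}
\E\tau\ge(1-\theta)\Gamma/f-C\log(\eta+\gamma).
\end{equation}

\emph{3) Steady state:}
Let $\E^0$ be the Palm expectation just after a delivery of device $i$, and let $Y\triangleq\E^0\tau$ be the mean time between its deliveries. In steady state, \eqref{eq:drift} gives $\E e^y\le c_0$. Deliveries of device $i$ have intensity at most $\mu$ and mean rate $1/Y$, and each raises $y$ by at most one. Hence $\E^0e^{y(0)}\le e\mu c_0Y\le C\gamma$ by \eqref{eq:upper}. Since $\theta=0$ after a delivery, \eqref{eq:upper} and \eqref{eq:lower} give
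\begin{equation}\label{eq:Y}
Y=\Gamma/f+O(\log\gamma).
\end{equation}
Together with $Y\ge1/\mu$, this implies $Y\ge\gamma/C$.

Under the stationary distribution, $\eta\le c_0$ and $\theta=1/(\mu p_iY)\le C/\gamma$. The same two bounds give $\E\tau=\Gamma/f+O(\log\gamma)$. The time since the last delivery has the same stationary mean as $\tau$, since both means equal $\E^0[\tau^2]/(2Y)$.

\emph{4) Age of the delivered packet:}
Let $\zeta$ be the age of a packet at its delivery. Start just after a delivery, and let $\xi(t)$ be the time that the currently stored packet has spent in state \textit{W}, with $\xi=0$ in state \textit{I}. In state \textit{W}, the drift of $e^{\lambda\xi}$ is $\lambda e^{\lambda\xi}+\lambda(1-e^{\lambda\xi})=\lambda$. In the other states it is nonpositive, under both WP and WOP. Stopping and Fatou's lemma give $\E^0e^{\lambda\xi(\tau-)}\le1+\lambda Y$. The packet delivered at time $\tau$ has age at most $\xi(\tau-)$ plus the airtime of device $i$ in $[0,\tau]$. By Jensen's inequality,
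\[
\E^0\zeta\le\frac{\log(1+\lambda Y)}\lambda+\frac1{\mu p_i}=O(\log\gamma).
\]
Since $\hat\Delta_i=Y+\E^0\zeta$, the claim for the peak AoI follows from \eqref{eq:Y}.

The AoI is the time since the last delivery plus the value $\zeta_0$ of $\zeta$ at that delivery. The stationary mean of the second term is $\E^0[\zeta_0\tau]/Y$. Because \eqref{eq:upper} holds from every state, the Markov property bounds this by $C\gamma\,\E^0\zeta/Y=O(\log\gamma)$. With step 3), this proves the claim for $\bar\Delta_i$.

\subsection{Proof of Lemma~\ref{lem:converse}}
\emph{1) The function $h$:}
The memory of a device at its successive transmissions is a Markov chain. Its transition matrix $P(p)$ is affine in $p$ and has the same zero pattern for all $p\in(0,1)$. Suppose that there are $K_0$ transient states, and recurrent classes $c=1,2,\dots$ of sizes $K_c$. Let $P_c(p)$ be the restriction of $P(p)$ to class $c$.

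The stationary probabilities in class $c$ are proportional to the principal minors of order $K_c-1$ of $I-P_c(p)$. These are polynomials of degree at most $K_c-1$. The mean backoff drawn in a given memory state is affine in $p$, and it is positive because an ACK forces $B>0$. Hence the stationary mean backoff per transmission, $b_c(p)$, is positive, and $1/b_c$ has type $(K_c-1,K_c)$.

By Cramer's rule, the probabilities $\pi_c(p)$ of absorption in the classes have type $(K_0,K_0)$ and a common denominator. Since $K_0+\sum_cK_c=K$, the function
\[
h(p)\triangleq\sum_c\frac{\pi_c(p)}{b_c(p)}
\]
has type $(K-1,K)$. It is finite and positive on $(0,1)$.

The other devices affect when a device transmits, but not its sequence of memory values, outcomes, transmission times, and backoffs. Let $\bar b_i$ be the value $b_c(p_i)$ for the class in which device $i$ is absorbed. The $\bar b_i$ are thus independent. They lie in an interval $[b_-,b_+]\subset(0,\infty)$ determined by the policy and $\mathcal P$. Moreover $\E[1/\bar b_i]=h(p_i)$, and $\E\bar b_i\ge1/h(p_i)$ by Jensen's inequality. Consequently
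\begin{equation}\label{eq:bij}
\E[\bar b_i/\bar b_j]\ge h(p_j)/h(p_i)\quad\text{for all }i,j,
\end{equation}
the case $i=j$ being trivial.

\emph{2) The speed of the timers:}
Fix $N$ and $M$; all limits in this step are almost sure, as $t\to\infty$. Let $V(t)\triangleq\int_0^tv$, and let $V_i(t)$ be the same integral restricted to the times at which device $i$ waits. If device $i$ has completed $m_i(t)=O(t)$ transmissions, the strong law of large numbers gives
\begin{equation}\label{eq:lln}
V_i=\bar b_im_i+o(t),\qquad U_i=m_i/\mu+o(t),\qquad d_i=p_im_i+o(t).
\end{equation}
Integrating $1=v+n_S/M$, we obtain
\[
t=V+\frac1M\sum_iU_i=V+\sum_i\frac{V_i}{\mu M\bar b_i}+o(t).
\]
Since $V_i\le V$, the ratio $z(t)\triangleq t/V(t)\ge1$ stays bounded. Also,
\[
\sum_i(V-V_i)=\int_0^tv\,(n_S+n_I)\le MV+M\int_0^tvy .
\]
With $\Gamma'\triangleq(\gamma/\mu)\av{1/\bar b}$, it follows that
\begin{equation}\label{eq:z}
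z\ge\Gamma'-\frac1{\mu b_-}\Big(1+\frac1V\int_0^tvy\Big)+o(1).
\end{equation}
The bounded process $e^{y(t)}$, minus its integrated drift, is a martingale with bounded jumps and bounded jump rate. It is therefore $o(t)$, and \eqref{eq:drift} gives $\int_0^te^y\le c_0t+o(t)$. Jensen's inequality for the probability measure $v(s)\,ds/V$ now yields
\[
\frac1V\int_0^tvy\le\log\Big(\frac1V\int_0^te^y\Big)\le\log(c_0z)+o(1).
\]
At each time, either $z\ge\Gamma'$, or $z<\Gamma'\le\gamma/(\mu b_-)$ and this logarithm is at most $C\log\gamma$. Hence \eqref{eq:z} implies
\[
\liminf_{t\to\infty}z(t)\ge\Gamma'-C\log\gamma .
\]

\emph{3) The AoI:}
By \eqref{eq:lln} and $V_i\le V$, we have $\liminf t/(d_i+1)\ge(\bar b_i/p_i)\liminf z$. Then \eqref{eq:rate} gives
\[
\min\{\hat\Delta,2\bar\Delta\}\ge\frac{\gamma}{\mu N^2}\sum_{i,j}\frac{\E[\bar b_i/\bar b_j]}{p_i}-C\log\gamma,
\]
and \eqref{eq:bij} completes the proof.

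\subsection{Proof of Lemma~\ref{lem:zolo}}
We use the following classical facts \cite[Ch.~22]{ww}. The function $\dn$ decreases from $1$ to $\sqrt\varepsilon$ on $[0,T]$, and $1-\dn^2u=(1-\varepsilon)\sn^2u$. Furthermore,
\begin{gather}
\dn(u+a)+\dn(u-a)=\frac{2\dn u\,\dn a}{1-(1-\varepsilon)\sn^2u\,\sn^2a},\label{eq:add}\\
\dn u=\frac\pi{2T}F_\omega\Big(\frac{\pi u}T\Big),\qquad
F_x(\vartheta)\triangleq1+4\sum_{m\ge1}\frac{x^m\cos m\vartheta}{1+x^{2m}}.\label{eq:fourier}
\end{gather}
Every $x\in(0,1)$ is the nome of some modulus. Hence every $F_x$ is positive and decreasing on $[0,\pi]$, and $F_x(0)/F_x(\pi)=\Lambda(x)$ by \eqref{eq:landen}.

\emph{1) The value of $\spr(H_K)$:}
Put $p=\dn^2u$ with $u\in[0,T]$. By \eqref{eq:add}, $\sqrt p\,H_K(p)$ is a positive constant times
\[
\sum_{j=1}^K\big(\dn(u+u_j)+\dn(u-u_j)\big).
\]
The $2K$ shifts $\pm\pi u_j/T$ are the odd multiples of $\pi/(2K)$ in $(-\pi,\pi)$. Averaging \eqref{eq:fourier} over them removes each frequency that is not a multiple of $2K$, and multiplies the term of frequency $2Kl$ by $(-1)^l$. Thus $\sqrt p\,H_K(p)$ is a positive constant times
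\[
F_{\omega^{2K}}\Big(\frac{2K\pi u}T+\pi\Big).
\]
It follows that $\spr(H_K)=\Lambda(\omega^{2K})$. Moreover, $\sqrt p\,H_K(p)$ takes its minimum and its maximum alternately at the $2K+1$ points $q_l\triangleq\dn^2(lT/(2K))$, $l=0,\dots,2K$.

\emph{2) Optimality and uniqueness:}
Suppose that $\spr(h)\le\spr(H_K)$, and write $h=A/G$ in lowest terms. Since $h$ is bounded on $[\varepsilon,1)$, the polynomial $G$ has no zero in $[\varepsilon,1]$. Write $H_K=A_K/G_K$ in the same way. After scaling $h$, the range of $\sqrt p\,h(p)$ on $[\varepsilon,1]$ lies within that of $\sqrt p\,H_K(p)$.

The polynomial $E\triangleq A_KG-AG_K$ then takes weakly alternating signs at $q_0,\dots,q_{2K}$. Its degree is at most $2K-1$, so its divided difference of order $2K$ vanishes:
\[
\sum_{l=0}^{2K}\frac{E(q_l)}{\prod_{m\ne l}(q_l-q_m)}=0 .
\]
The denominators also alternate in sign, so no two terms have opposite signs and each must vanish. Thus $E$ has $2K+1$ zeros and is identically zero. Hence $h$ is a multiple of $H_K$.

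\subsection{Proof of Corollary~\ref{cor}}
\emph{1)} The recursion gives $(x_{n+1}/x_{n+1}')^2=\phi(x_n/x_n')$. By \eqref{eq:landen} and induction, $x_n/x_n'=\Lambda(\omega^{2^n})$. Take $n=\beta+2$.

\emph{2)} The half-period value $\sn^2(T/2)=1/(1+\sqrt\varepsilon)$ gives the first claim. By \eqref{eq:landen}, for $\varepsilon\le1/16$,
\[
\spr(H_1)=\Lambda(\omega^2)=\frac{1+\sqrt\varepsilon}{2\varepsilon^{1/4}}\le\frac58\,\varepsilon^{-1/4}.
\]
A deterministic limit $L$ has $g(p)\triangleq\sqrt p\,H(p)=(1-(1-p)^L)/\sqrt p$, and $g(1)=1$. If $L\le1/\varepsilon$, then $g(1/L)\ge(1-1/e)\sqrt L$, while
\[
\min\{g(1),g(\varepsilon)\}\le\min\{1,L\sqrt\varepsilon\}\le\sqrt L\,\varepsilon^{1/4}.
\]
If $L>1/\varepsilon$, then $g(\varepsilon)\ge(1-1/e)\varepsilon^{-1/2}$. In both cases $\spr(H)\ge(1-1/e)\varepsilon^{-1/4}$. Since $1-1/e>5/8$, Lemma~\ref{lem:ratio} gives the second claim.

\emph{3)} The first formula follows by expanding \eqref{eq:RK}. As $\varepsilon\to0$, we have $T'=\pi/2+O(\varepsilon)$ and $T=\frac12\log(16/\varepsilon)+o(1)$. Therefore
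\begin{equation}\label{eq:nome}
\frac{\pi^2}{\log(1/\omega)}=\frac{\pi T}{T'}=\log\frac{16}\varepsilon+o(1).
\end{equation}
Since $1/\varepsilon=\Lambda(\omega)^2$, this says that $\Lambda(x)^2\sim\frac1{16}\exp\big(\pi^2/\log(1/x)\big)$ as $x\to1$. Put $x=\omega^{4K}$ and use \eqref{eq:nome} again.

\emph{4)} The function $\Lambda$ increases continuously from $1$ to $\infty$. Hence $R_K\le r$ if and only if $K\log(1/\omega)\ge c(r)$, where $c(r)>0$ depends only on $r$. By Theorem~\ref{thm:main}, for either ratio to be at most $r$, the condition $R_K\le r$ is sufficient and the condition $R_K\le2r$ is necessary. The claim now follows from \eqref{eq:nome}.

\end{document}
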